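# Global Formal Explanations without Feature Independence: An Approximation-Theoretic Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassan, Huang and Katz (2026) gave approximation algorithms for two kinds of cardinally minimal global explanations: (i) *sufficient reasons* and (ii) *contrastive reasons*. Their guarantees apply to the empirical distribution of a dataset of $N$ points, provided that its features are *independent*. We show that under this hypothesis both problems can be solved *exactly* in polynomial time. We then remove the hypothesis. For every dataset and every model, both kinds of reasons can be approximated within a factor $\lceil \ln N/\gamma\rceil$ if the probability threshold may be missed by $\gamma$. For sufficient reasons, a factor $O(\log N/\gamma)$ is possible even when the permitted error grows only by a *multiplicative* $1+\gamma$. We prove that this tradeoff is optimal for sufficient reasons: for every fixed $\gamma\le 1/8$, a factor $\log_2 N/(1280\gamma)$ is NP-hard to achieve, already for decision trees. Without slack, the picture changes sharply. Contrastive reasons, for instance, become NP-hard to approximate within $2^{(\log N)^{1-\eta}}$ for every $\eta\in(0,1)$.

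## 1 Introduction

A sufficient reason is a set of features whose values tend to fix a model's prediction. A contrastive reason is a set of features whose resampling tends to change it. Small reasons for an individual prediction are hard to find, even for simple models (Barceló et al., 2020; Wäldchen et al., 2021; Arenas et al., 2022).

**From local hardness to global approximation.** Bassan et al. (2026) showed that averaging over inputs creates useful structure. The resulting global value functions are monotone. If the features are independent, the sufficient one is also supermodular and the contrastive one is submodular. For empirical distributions with independent features, their Theorems 3 and 4 give an $O(\ln N)$-approximation for contrastive reasons, and an approximation for sufficient reasons with an additional curvature term, which they bound by $N^2$. They ask for tighter guarantees under empirical distributions.

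**From independent to dependent features.** Koriche and Bounia (2026) later gave a fixed-parameter algorithm for global sufficient reasons under product distributions of full support. It also requires independence, and its running time is exponential in the explanation size. For a dataset, independence is a severe restriction, since it leaves at most $\log_2N$ non-constant features. Without it, the sufficient value function is in general neither submodular nor supermodular.

### Our Contributions

1. **Exact solutions under independence.** Under the hypotheses of Theorems 3 and 4 of Bassan et al. (2026), a counting observation reduces both approximation factors to $1$ (Theorem 1).
2. **Guarantees for every dataset.** With additive slack $\gamma$, both problems have a $\lceil\ln N/\gamma\rceil$-approximation with no independence or curvature assumption. The explanations are prefixes of two feature orderings that are computed *without looking at the model* (Theorem 2). For sufficient reasons, we strengthen additive slack to relative slack (Theorem 3).
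3. **A matching lower bound.** For sufficient reasons and every fixed $\gamma\le1/8$, the best polynomial-time factor is $\Theta(\log N/\gamma)$, with absolute constants, unless P $=$ NP (Theorem 4). This is our main technical result.
4. **The need for slack.** Without slack, neither problem has an $O(\log N)$-approximation unless P $=$ NP. For contrastive reasons, we raise the logarithmic lower bound stated by Bassan et al. (2026) to an almost polynomial one (Theorem 5). The same bound holds for sufficient reasons under a stronger assumption (Proposition 3).

The main text contains the statements and the ideas behind them. Complete proofs are in the appendix, which also records the origins of the techniques.

## 2 Preliminaries

**Setting.** There are $n$ features, a classifier $f$ with any finite number of classes, and a dataset $\mathbf D$ with $N\ge2$ entries, possibly with repetitions. The dataset is part of the input, so running times are polynomial in $N$ as well. We write $\bar S=[n]\setminus S$ and $\log=\log_2$.

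**Models.** Our algorithms use only the predictions of $f$ on $\mathbf D$. They therefore apply to any model with polynomial-time inference. Our lower bounds use Boolean features and two classes, and hold for each of (i) decision trees, (ii) tree ensembles, and (iii) ReLU networks.

**Distributions.** The empirical distribution $\mathcal D$ picks a uniformly random entry of $\mathbf D$. Its Shannon entropy in nats is denoted by $H$, so $H\le\ln N$. The features are *independent* if $\mathcal D$ is the product of its marginals.

## 3 Forms of Reasons and of Approximation

**Global reasons.** A set $S\subseteq[n]$ partitions the entries of $\mathbf D$ into *$S$-cells* according to their values on $S$. Let $\Pr_S$ refer to drawing $\mathbf x\sim\mathcal D$ and then drawing $\mathbf z$ uniformly from the $S$-cell of $\mathbf x$. Note that $\mathbf z$ also has distribution $\mathcal D$. Put
$$G(S):=\Pr\nolimits_S[f(\mathbf x)\ne f(\mathbf z)].$$
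The global value functions of Bassan et al. (2026) are
$$v_{\rm suff}(S)=1-G(S),\qquad v_{\rm con}(S)=G(\bar S).$$

**Approximate minimality.** For either value function $v$ and a threshold $\delta$, let $\mathrm{OPT}:=\min\{|T|:v(T)\ge\delta\}$.

> **$(\alpha,\gamma)$-Approximate Global $\delta$-Explanation**
>
> **Input:** A model $f$, a dataset $\mathbf D$, and a rational $\delta\in[0,v([n])]$.
>
> **Output:** A set $S$ with $v(S)\ge\delta-\gamma$ and $|S|\le\alpha\cdot\mathrm{OPT}$.

We call $\gamma$ the *slack*. Slack $0$ gives the usual notion of approximation.

## 4 Properties of the Global Value Functions under Feature Dependence

Marginal changes in $G$ can be misleading, as two features may be useless separately and decisive together. We work with two other scores:
$$g(i\mid S):=\Pr\nolimits_S[x_i\ne z_i],\qquad s(i\mid S):=\Pr\nolimits_S[x_i\ne z_i\text{ and }f(\mathbf x)\ne f(\mathbf z)].$$
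Both bound the effect of a whole *set* of features. The first does not depend on the model, and its total along any ordering is at most the entropy.

**Proposition 1.** *For every dataset and model, and all $S,T,A\subseteq[n]$:*

1. *$G$ and $g(i\mid\cdot)$ are non-increasing.*
2. *$G(S)-G(S\cup T)\le\sum_{i\in T}s(i\mid S)\le\sum_{i\in T}g(i\mid S)$.*
3. *$G(A\setminus T)-G(A)\le\sum_{i\in T\cap A}g(i\mid A\cap[i-1])$.*
4. *$\sum_{j=1}^m g(i_j\mid\{i_1,\dots,i_{j-1}\})\le H$ for any distinct features $i_1,\dots,i_m$.*

Item 1 is the monotonicity property of Bassan et al. (2026).

The score $s$ has a finer budget, which is proportional to the remaining error.

**Proposition 2.** *There is a set function $\Phi$ such that, for all $S$ and $i$,*
$$0\le\Phi(S)\le(1+\ln N)\,G(S)\qquad\text{and}\qquad\Phi(S)-\Phi(S\cup\{i\})\ge s(i\mid S).$$

## 5 Computational Complexity Results

### 5.1 Exact Explanations for Independent Features

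The support of a product distribution at least doubles with each non-constant feature. An empirical product distribution therefore leaves only $N$ candidate explanations to check.

**Theorem 1.** *For any model and any empirical distribution with independent features, cardinally minimal global $\delta$-sufficient and $\delta$-contrastive reasons can be computed exactly in polynomial time.*

From now on, the dataset is arbitrary.

### 5.2 Approximate Explanations for Arbitrary Datasets

**Two orderings that serve every model.** For sufficient reasons, we repeatedly choose the feature that is least predictable from those already chosen. This is an entropy-greedy rule of the kind used by Hu et al. (2026).

> **Algorithm 1: Sufficient Ordering**
>
> 1. $S\gets\emptyset$.
> 2. While $S\ne[n]$: choose $j\notin S$ maximizing $g(j\mid S)$, output $j$, and add it to $S$.

For contrastive reasons, a single-feature rule of this kind is not enough, because a feature with a duplicate can be released without any effect. Instead, we give each feature a unit budget and charge many features at once, in the style of the local-ratio method (Bar-Yehuda and Even, 1985).

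> **Algorithm 2: Contrastive Ordering**
>
> 1. $A\gets[n]$, and $w_i\gets1$ for all $i$.
> 2. While $A\ne\emptyset$:
>    - Set $p_i\gets g(i\mid A\cap[i-1])$ for $i\in A$. If all $p_i$ vanish, output $A$ in any order and stop.
>    - Choose $j\in A$ with $p_j>0$ minimizing $w_j/p_j$, and let $\tau$ be this minimum.
>    - Set $w_i\gets w_i-\tau p_i$ for $i\in A$. Output $j$ and remove it from $A$.

**Theorem 2.** *Algorithms 1 and 2 run in polynomial time and depend only on $\mathbf D$. Let $P_m$ consist of the first $m$ features output by Algorithm 1 if $v=v_{\rm suff}$, or by Algorithm 2 if $v=v_{\rm con}$. For every model $f$, every $T\subseteq[n]$ and every $1\le m\le n$,*
$$v(P_m)\ \ge\ v(T)-\frac{H\,|T|}{m}.$$
*Consequently, for every $\gamma>0$, both kinds of reasons have a polynomial-time $(\lceil H/\gamma\rceil,\gamma)$-approximation, where $H\le\ln N$.*

**Sufficient reasons with high confidence.** When $\delta$ is close to $1$, the slack should be small compared with the error $\varepsilon=1-\delta$. Theorem 2 would then lose a factor $1/\varepsilon$. The next algorithm avoids this loss. It first reaches error $O(\varepsilon)$ by discarding outliers, and then spends the budget of Proposition 2. A pair of entries is *conflicting* if their predictions differ.

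> **Algorithm 3: Sufficient Reasons with Relative Slack**
>
> 1. With $\varepsilon=1-\delta$, minimize $\sum_i y_i$ over $y\in\mathbb R_{\ge0}^n$ and $o\in\mathbb R_{\ge0}^N$, subject to $\sum_{\mathbf x}o_{\mathbf x}\le\varepsilon N$ and
> $$o_{\mathbf x}+o_{\mathbf z}+\sum_{i:\,x_i\ne z_i}y_i\ge1\quad\text{for every conflicting pair }\mathbf x,\mathbf z.$$
> 2. Let $O=\{\mathbf x:o_{\mathbf x}\ge1/3\}$. Use greedy set cover to find a set $S$ of features that separates every conflicting pair with both entries outside $O$.
> 3. While $G(S)>(1+\gamma)\varepsilon$, add to $S$ a feature maximizing $s(i\mid S)$. Return $S$.

**Theorem 3.** *For every dataset, model, $\delta\in[0,1]$ and $\gamma>0$, Algorithm 3 returns in polynomial time a set $S$ with*
$$1-v_{\rm suff}(S)\le(1+\gamma)(1-\delta)\qquad\text{and}\qquad|S|\le6\,(1+1/\gamma)(1+\ln N)\cdot\mathrm{OPT}.$$

### 5.3 Hardness of Approximation

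**Sufficient reasons.** One might hope for a factor such as $O(\log N+1/\gamma)$ or $O(\log N\cdot\log(1/\gamma))$. Neither is possible.

**Theorem 4.** *Fix $\gamma\in(0,1/8]$. Unless P $=$ NP, global sufficient reasons have no polynomial-time*
$$\Big(\frac{\log N}{1280\,\gamma},\ \gamma\Big)\text{-approximation}$$
*for decision trees, tree ensembles, or ReLU networks.*

Thus, for sufficient reasons and each such $\gamma$, Theorems 2 and 3 are optimal up to an absolute constant. Since $\gamma$ can be arbitrarily small, there is also no $(O(\log N),0)$-approximation.

The reduction makes the prediction and the features linear functions of $\Theta(\log N)$ hidden bits. Features encode labels of a Label Cover instance, and each feature is active only on a small part of the dataset. A correct labeling reveals the prediction on a $\Theta(\gamma)$ fraction of the data. Without one, an explanation must gather $\Omega(\log N)$ simultaneously active features, which costs a factor $\Omega(\log N/\gamma)$. The main difficulty is to prevent an explanation from concentrating its budget on a $\gamma$ fraction of the data. We do so by spreading each hidden prediction over many independent tests, each involving four nearly independent groups of features.

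**Contrastive reasons.** Here, some power of $\log N$ and some power of $1/\gamma$ are each unavoidable.

**Theorem 5.** *Unless P $=$ NP, the following hold for global contrastive reasons of decision trees, tree ensembles, and ReLU networks.*

1. *For some $c>0$, there is no polynomial-time $((\log N)^c,1/4)$-approximation.*
2. *For every rational $\eta\in(0,1)$ there is $c>0$ such that, with $\gamma=2^{-(\log N)^{1-\eta}}$, there is no polynomial-time $(\gamma^{-c},\gamma)$-approximation.*

*In particular, there is no polynomial-time $(2^{(\log N)^{1-\eta}},0)$-approximation for any $\eta\in(0,1)$.*

For sufficient reasons, we obtain the last conclusion under *Almost-ETH*, the hypothesis that for no constant $\beta<1$ can 3SAT on $\nu$ variables be solved in time $O(2^{\nu^\beta})$ (Manurangsi, 2026).

**Proposition 3.** *Under Almost-ETH, global sufficient reasons have no polynomial-time $(2^{(\log N)^{1-\eta}},0)$-approximation for any $\eta\in(0,1)$, for any of the three model classes.*

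## 6 Limitations and Future Work

Our guarantees concern the empirical distribution itself. They do not assert that an explanation generalizes to the population from which the data were drawn. Three questions remain open.

1. Is $\log N/\gamma$ also optimal for contrastive reasons? Theorem 5 matches each of its two factors only up to a power.
2. Does Theorem 4 extend to slack that decreases rapidly with $N$? The exponent in the running time of our reduction depends on $\gamma$.
3. Does Proposition 3 follow from P $\ne$ NP alone?

## 7 Conclusion

Feature independence makes minimal global explanations on a dataset exactly computable, but it is not needed for approximation. The entropy of the dataset can take the place of submodularity and supermodularity, giving a factor $O(\log N/\gamma)$ for both kinds of reasons and for every model. Some slack is necessary for a logarithmic factor. For sufficient reasons and fixed slack, the resulting tradeoff is optimal up to an absolute constant.

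---

# Appendix

- **Appendix A** discusses related work and the sources of our techniques.
- **Appendix B** constructs the models and datasets used in the reductions.
- **Appendices C and D** prove Propositions 1 and 2.
- **Appendices E–I** prove Theorems 1–5.
- **Appendix J** proves Proposition 3.

## A Extended Related Work

**Feature selection.** At $\delta=1$, a sufficient reason is a set of features that separates all conflicting pairs. This is a classical covering problem (Almuallim and Dietterich, 1994), and Step 2 of Algorithm 3 uses this view. For approximate criteria based on entropy, Ślęzak (2002) proves NP-hardness, and Iyer and Bilmes (2012) treat the objective as a difference of submodular functions.

**Entropy increments.** Bounding the length of a selection process by the entropy it accumulates is a known argument (Raghavendra and Tan, 2012; Bresler, 2015). The closest instance is due to Hu et al. (2026), who select functions from a class until every member is predictable from those selected. The sufficient half of Theorem 2 is a short application of that argument to the coordinate functions. To our knowledge, the contrastive half and the guarantee of Theorem 3 are new.

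**Lower bounds.** The closest predecessor of Theorem 4 that we know is due to Blanc et al. (2023). For distributions accessed by sampling, they show that it is hard to distinguish $r$-juntas from functions that are $1/3$-far from every $\Omega(r\log n)$-junta. Theorem 4 concerns explicitly listed datasets and determines the dependence on the slack.

Our reductions use span programs (Karchmer and Wigderson, 1993), hashing by polynomial evaluation (Alon et al., 1992), and the device of hiding a question among random ones to gain expansion (cf. Feige and Kilian, 2000; Moshkovitz, 2014). Decoding an assignment from short lists of labels is standard; see Dinur and Safra (2004).

## B Model and Dataset Constructions

**Lemma 1.** *Suppose a Boolean dataset has binary labels, and equal points have equal labels. Then a decision tree, a tree ensemble and a ReLU network that produce these labels can be built in polynomial time.*

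*Proof.* Recursively split any set of entries containing both labels on a feature that is not constant on that set. This gives a tree with at most $N$ leaves, which is also an ensemble with one member. A path with literals $l_1,\dots,l_h$ has indicator $\mathrm{ReLU}(l_1+\dots+l_h-h+1)$. Summing these over the leaves labeled $1$ and thresholding at $1/2$ gives the network. ∎

A *linear system* consists of a finite set $\Omega$ of *tags* and a set $F$ of features. Each tag $\omega$ specifies a nonzero *target* $y_\omega\in\mathbb F_2^L$ and a vector $z_{\omega,i}\in\mathbb F_2^L$ for every $i\in F$. A set $S\subseteq F$ *opens* $\omega$ if $y_\omega\in\operatorname{span}\{z_{\omega,i}:i\in S\}$. Let $\operatorname{op}(S)$ be the fraction of tags that $S$ opens.

**Lemma 2.** *From a linear system, one can build in time $\operatorname{poly}(|\Omega|,|F|,2^L)$ a Boolean dataset with $N=|\Omega|2^L$ entries and a model of any of the three classes, with the following properties. The features are $I\cup F$, where $|I|=\lceil\log|\Omega|\rceil$, and for all $S\subseteq F$,*
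$$v_{\rm suff}(I\cup S)=1-\tfrac12\operatorname{op}(F)+\tfrac12\operatorname{op}(S).$$

*Proof.* Create an entry for each $(\omega,r)\in\Omega\times\mathbb F_2^L$. The features in $I$ encode $\omega$ in binary, and feature $i\in F$ has value $\langle z_{\omega,i},r\rangle$. The label is $\langle y_\omega,r\rangle$ if $F$ opens $\omega$, and $0$ otherwise. The features determine the label, so Lemma 1 applies.

In an $(I\cup S)$-cell, the tag $\omega$ is fixed and $r$ ranges over a coset of $\{z_{\omega,i}:i\in S\}^\perp$. On this coset, $\langle y_\omega,r\rangle$ is constant if $S$ opens $\omega$, and balanced otherwise. The disagreement probability is therefore $1/2$ on tags opened by $F$ but not by $S$, and $0$ on all other tags. ∎

## C Proof of Proposition 1

For a set $B$ of entries, let $P(B)$ be the number of ordered conflicting pairs in $B$, and put $a_B=P(B)/|B|$. Then
$$G(S)=\frac1N\sum_{S\text{-cells }B}a_B.$$

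**Item 1.** If $\pi_B$ is the vector of class frequencies in $B$, then $a_B=|B|(1-\|\pi_B\|_2^2)$. By convexity of the squared norm, every partition of $B$ into parts $C$ satisfies
$$a_B\ge\sum_Ca_C.\tag{1}$$
Hence $G$ is non-increasing. The function $g(i\mid\cdot)$ is $G$ for the classifier $\mathbf x\mapsto x_i$, so it is non-increasing too.

**Item 2.** Let $B$ range over the $S$-cells and $C$ over the $(S\cup T)$-cells. Then
$$\Pr\nolimits_S[f(\mathbf x)\ne f(\mathbf z),\ \mathbf x_T=\mathbf z_T]=\frac1N\sum_B\sum_{C\subseteq B}\frac{P(C)}{|B|}\le G(S\cup T).$$
By a union bound, $\Pr_S[f(\mathbf x)\ne f(\mathbf z),\ \mathbf x_T\ne\mathbf z_T]\le\sum_{i\in T}s(i\mid S)$. Add the two bounds, and note that $s\le g$.

**Item 3.** Add the elements of $T\cap A$ to $A\setminus T$ in increasing order. Just before $i$ is added, the current set contains $A\cap[i-1]$. By items 1 and 2, this step lowers $G$ by at most $g(i\mid A\cap[i-1])$.

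**Item 4.** Let $B_S(\mathbf x)$ be the $S$-cell of $\mathbf x$. Since $1-u\le\ln(1/u)$,
$$g(i\mid S)=\mathbb E\Big[1-\frac{|B_{S\cup\{i\}}(\mathbf x)|}{|B_S(\mathbf x)|}\Big]\le\mathbb E\ln\frac{|B_S(\mathbf x)|}{|B_{S\cup\{i\}}(\mathbf x)|}.$$
These bounds telescope to at most $\mathbb E\ln(N/|B_{[n]}(\mathbf x)|)=H$. ∎

## D Proof of Proposition 2

Define
$$\Phi(S):=\frac1N\sum_{S\text{-cells }B}a_B\,(1+\ln|B|).$$
The bounds $0\le\Phi(S)\le(1+\ln N)G(S)$ are immediate. Suppose feature $i$ splits an $S$-cell $B$ into parts $C$. By (1) and $\ln(1/u)\ge1-u$,
$$
\begin{aligned}
a_B(1+\ln|B|)-\sum_Ca_C(1+\ln|C|)
&=\Big(a_B-\sum_Ca_C\Big)(1+\ln|B|)+\sum_Ca_C\ln\frac{|B|}{|C|}\\
&\ge a_B-\sum_Ca_C+\sum_Ca_C\Big(1-\frac{|C|}{|B|}\Big)\\
&=\frac{P(B)-\sum_CP(C)}{|B|}.
\end{aligned}
$$
The numerator counts the ordered conflicting pairs in $B$ that $i$ separates. Summing over $B$ and dividing by $N$ gives $s(i\mid S)$. ∎

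## E Proof of Theorem 1

Under independence, the support of $\mathcal D$ is the product of the supports of its marginals. If $r$ features are non-constant on $\mathbf D$, the support has at least $2^r$ points, so $2^r\le N$. Constant features do not affect any cell, and hence do not affect either value function. It suffices to evaluate $v$ on the at most $N$ subsets of the non-constant features and return a smallest one of value at least $\delta$. Each evaluation takes polynomial time. ∎

## F Proof of Theorem 2

Put $P_0=\emptyset$.

**Sufficient reasons.** Let $i_1,i_2,\dots$ be the output of Algorithm 1. For every feature $i$ and every $j\le m$, monotonicity and the greedy choice give
$$g(i\mid P_m)\le g(i\mid P_{j-1})\le g(i_j\mid P_{j-1}).$$
Summing over $j$ and using Proposition 1(4) gives $g(i\mid P_m)\le H/m$. By Proposition 1(1) and 1(2),
$$v_{\rm suff}(T)-v_{\rm suff}(P_m)\le G(P_m)-G(P_m\cup T)\le H|T|/m.$$

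**Contrastive reasons.** Let $\Delta=v_{\rm con}(T)-v_{\rm con}(P_m)$. We may assume $\Delta>0$. In round $j\le m$ of Algorithm 2 we have $A=[n]\setminus P_{j-1}$. Proposition 1(3) and monotonicity give
$$\sum_{i\in T\cap A}p_i\ \ge\ G(A\setminus T)-G(A)\ =\ v_{\rm con}(P_{j-1}\cup T)-v_{\rm con}(P_{j-1})\ \ge\ \Delta.$$
In particular, the algorithm does not stop early in any of these rounds. Let $\tau_1,\dots,\tau_m$ be their step sizes.

Budgets never become negative, so the total charge to $T$ is at most $|T|$. Hence $\Delta\sum_j\tau_j\le|T|$. Each feature of $P_m$ has been charged exactly $1$, and by Proposition 1(4) the total charge in round $j$ is at most $H\tau_j$. Hence $m\le H\sum_j\tau_j$. Together these give $\Delta\le H|T|/m$.

**Running time.** Each score lies in $[0,1]$, is an integer multiple of $1/(N\cdot N!)$, and is computed by counting. The update $w_i\gets w_i-w_jp_i/p_j$ multiplies a common denominator of the budgets by an integer of size at most $N\cdot N!$. All numbers therefore have polynomial bit length.

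**The approximation.** Return the shortest prefix, possibly empty, of value at least $\delta-\gamma$. If $\mathrm{OPT}=0$, this prefix is empty. Otherwise $H>0$. Apply the inequality to an optimal $T$ with $m=\lceil H/\gamma\rceil\cdot\mathrm{OPT}$. If this $m$ exceeds $n$, the size bound holds trivially. ∎

## G Proof of Theorem 3

Let $T$ be optimal, $k=|T|$ and $L=1+\ln N$. Then $G(T)\le\varepsilon$.

**The linear program has value at most $k$.** In each $T$-cell $B$, choose a most frequent class, of size $b$ say, and mark the other $|B|-b$ entries. Every entry of $B$ conflicts with at least $|B|-b$ entries of $B$, so $|B|-b\le a_B$. Thus at most $N\,G(T)\le\varepsilon N$ entries are marked. Every conflicting pair is separated by $T$ or contains a marked entry. The indicator vectors of $T$ and of the marked entries are therefore feasible.

**Step 2.** We have $|O|\le3\varepsilon N$, and $3y$ is a fractional cover of the conflicting pairs outside $O$. On a universe of size $u\geq 1$, greedy set cover uses at most $1+\ln u$ times the weight of any fractional cover (Lovász, 1975). So Step 2 produces a set $S_0$ with
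$$|S_0|\le3k(1+\ln N^2)\le6kL.$$
Any conflicting pair within an $S_0$-cell meets $O$. Both $\mathbf x$ and $\mathbf z$ are uniform under $\Pr_{S_0}$, so $G(S_0)\le6\varepsilon$.

**Step 3.** If $\varepsilon=0$ or $k=0$, then $G(S_0)\le\varepsilon$ and the loop is not entered. Otherwise, whenever $G(S)>(1+\gamma)\varepsilon$, Proposition 1 gives
$$\sum_{i\in T}s(i\mid S)\ge G(S)-G(S\cup T)>\gamma\varepsilon.$$
The chosen feature is therefore new, and by Proposition 2 it lowers $\Phi$ by more than $\gamma\varepsilon/k$. Since $\Phi\ge0$ and $\Phi(S_0)\le6\varepsilon L$, there are at most $6kL/\gamma$ iterations. This proves the size bound, and the stopping rule gives the error bound. The linear program has polynomial size and the loop runs at most $n$ times. ∎

## H Proof of Theorem 4

A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* is the largest fraction of edges satisfied by one labeling.

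**Fact 1** (Moshkovitz and Raz, 2010; Dinur and Steurer, 2014, Corollary 1.4). *For every constant $c>0$, given a biregular Label Cover instance of size $M$ with alphabets of size at most $M$, it is NP-hard to distinguish value $1$ from value at most $(\log M)^{-c}$.*

These instances are parallel repetitions of the biregular instances of Moshkovitz and Raz, and repetition preserves biregularity.

We take $c=5$ and replace the instance by $M$ disjoint copies, which does not change its value. Then $|U|\ge M$, and $|U|,|V|,|E|,|\Sigma|,|\Gamma|\le M^2$. Throughout, $\gamma$ is fixed and $o(1)$ refers to $M\to\infty$. Instances of bounded size can be solved directly, so we assume that $M$ is large.

Let $\rho\le1$ be the power of two with $8\gamma\le\rho<16\gamma$. Define the constants
$$\mu=2^{-19}\rho^4,\qquad m=\rho/\mu,\qquad d=2^{13}\rho^{-2}.$$

### H.1 Players and Queries

A *player* is a tuple $p\in U^d$, and $k=|U|^d$ is the number of players. The feature set is $F=U^d\times\Sigma^d$. A feature $(p,a)$ proposes labels for all coordinates of $p$.

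A random *query at $v\in V$* is a triple $q=(e,i,p)$. Here $e=(u,v)$ is a uniform edge at $v$, the index $i\in[d]$ is uniform, and $p$ is uniform subject to $p_i=u$. If $v$ is uniform, then $p$ is uniform, by biregularity.

The *answer* of a feature $(p,a)$ to this query is $\pi_e(a_i)$. For a fixed $S\subseteq F$, let $n_p$ be the number of features of player $p$ in $S$, and let $\operatorname{Ans}(q)\subseteq\Gamma$ be the set of their answers to $q$.

**Lemma 3.** *Choose $v$ uniformly, and let $q,q'$ be independent queries at $v$, with players $p,p'$.*

1. *If $B\subseteq U^d$ has density $\beta$, then $\Pr[p\in B\text{ and }p'\in B]\le\beta^2+\beta/d$.*
2. *If the instance has value at most $\theta$ and $|S|\le Rk$, then for every $J\ge1$,*
$$\Pr[\operatorname{Ans}(q)\cap\operatorname{Ans}(q')\ne\emptyset]\le2R/J+J^2\theta.$$

*Proof.* (1) Let $b_i(u)=\Pr[p\in B\mid p_i=u]$ for uniform $p\in U^d$. The functions $p\mapsto b_i(p_i)-\beta$ are the projections of $\mathbf 1_B-\beta$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}(b_i)\le\beta$.

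A query at $v$ has its player in $B$ with probability $\psi(v)=\mathbb E_{i,\,e=(u,v)}[b_i(u)]$. We have $\mathbb E\psi=\beta$, and Jensen's inequality gives $\operatorname{Var}\psi\le\frac1d\sum_i\operatorname{Var}(b_i)\le\beta/d$. The probability in question is $\mathbb E\psi^2$.

(2) Define a random labeling, independently at each vertex.

- For $u\in U$, choose $i$ uniformly, then $p$ uniformly subject to $p_i=u$, and then a uniform feature $(p,a)\in S$. Assign the label $a_i$.
- For $v\in V$, choose a query $q'$ at $v$ and assign a uniform element of $\operatorname{Ans}(q')$.

If the relevant set is empty, assign any label. For a uniform edge $e=(u,v)$, the triples $(e,i,p)$ and $q'$ are independent queries at a uniform $v$. If their answer sets meet and $n_p,n_{p'}\le J$, then $e$ is satisfied with conditional probability at least $J^{-2}$. This event therefore has probability at most $J^2\theta$. Finally $\mathbb E\,n_p\le R$, so $\Pr[\max(n_p,n_{p'})>J]\le2R/J$. ∎

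We also need a small family of linear hash functions. For $\alpha\in\mathbb F_{2^b}$, define the $\mathbb F_2$-linear map $\phi_\alpha:\mathbb F_2^a\to\mathbb F_{2^b}$ by $\phi_\alpha(z)=\sum_{j=0}^{a-1}z_j\alpha^j$, with the convention $\alpha^0=1$.

**Lemma 4.** *For a fixed subspace of dimension at most $h$ and a uniform $\alpha$, the map $\phi_\alpha$ fails to be injective on that subspace with probability at most $a\,2^{h-b}$.*

*Proof.* Each of the fewer than $2^h$ nonzero vectors of the subspace defines a nonzero polynomial with fewer than $a$ roots. ∎

### H.2 The Linear System

**Tests.** A *test* consists of a uniform $v\in V$, four independent queries at $v$, and an independent *window* $W\subseteq\Gamma$. To choose $W$, encode $\Gamma$ in $\mathbb F_2^{\lceil\log|\Gamma|\rceil}$ and take the zero set of a uniform affine map to $\mathbb F_2^{\log(1/\mu)}$. The events $b\in W$ have probability $\mu$ and are pairwise independent. An answer is *active* if it lies in $W$. Queries 1 and 2 form the *first pair* of the test, and queries 3 and 4 form the *second pair*.

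A sequence of $m$ independent tests is a uniform element of a set of size $M^{O_\gamma(1)}$. Choose an integer constant $C\ge3$, depending on $\gamma$, so that this size is at most $2^t$ for $t=C\lceil\log M\rceil$. Put
$$\ell=\frac{256\,t}{\rho},\qquad R=\frac{\ell}{8\rho}=\frac{32\,t}{\rho^2}.$$

**Tags.** A tag consists of a sequence of $m$ tests, an element $\alpha\in K:=\mathbb F_{2^{3t}}$, and an element $\alpha'\in\mathbb F_{2^{2\ell}}$. Both fields have polynomial size and can be constructed by exhaustive search.

**Formal vectors.** Consider the $\mathbb F_2$-vector space
$$Z=\mathbb F_2\,y\ \oplus\ \bigoplus_{j=1}^m\big(\mathbb F_2\,\sigma_j\oplus K_j\oplus K'_j\big),$$
where $y,\sigma_1,\dots,\sigma_m$ are basis symbols and $K_j,K_j'$ are copies of $K$. Identify $\Gamma$ with $\{0,\dots,|\Gamma|-1\}$. Let $w_{j,b}\in K_j$ and $w'_{j,b}\in K'_j$ be the copies of $\alpha^b$.

If the $4m$ players of a tag are not all distinct, every feature gets the formal vector $0$. Otherwise, suppose a feature's player occurs in a query of test $j$, and its answer $b$ to that query is active. The feature then gets the following formal vector.

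| Query of test $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Formal vector | $w_{j,b}$ | $w_{j,b}+\sigma_j$ | $w'_{j,b}$ | $w'_{j,b}+\sigma_j+y$ |

All remaining features get $0$.

**Compression.** Fix a basis of $Z$ that begins with $y$. The vector of a feature in the linear system is the image of its formal vector under $\phi_{\alpha'}:Z\to\mathbb F_{2^{2\ell}}\cong\mathbb F_2^{2\ell}$. The target is $\phi_{\alpha'}(y)=1\ne0$.

Lemma 2 now yields, in polynomial time, a dataset of size
$$N\le2^t\cdot2^{3t}\cdot2^{2\ell}\cdot2^{2\ell}\le2^{5\ell}.\tag{2}$$

### H.3 Completeness

**Lemma 5.** *If the instance has value $1$, some $S\subseteq F$ of size $k$ has $\operatorname{op}(S)\ge\rho/2$.*

*Proof.* Let $\lambda$ satisfy every edge. For each player $p$, select the feature $(p,(\lambda(p_1),\dots,\lambda(p_d)))$. In a test at $v$, all four answers equal $\lambda(v)$. If this answer is active and the players of the tag are distinct, the four formal vectors sum to $y$, so the tag is opened.

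Some test has an active answer with probability
$$1-(1-\mu)^m\ge1-e^{-\rho}\ge(1-1/e)\rho.$$
Any two queries have the same player with probability at most $|U|^{-(d-1)}$, so the players are distinct with probability $1-o(1)$. Since $1-1/e>1/2$, the lemma follows. ∎

### H.4 Soundness

**Lemma 6.** *If the instance has value at most $(\log M)^{-5}$, every $S\subseteq F$ with $|S|\le Rk$ has $\operatorname{op}(S)<\rho/4$.*

*Proof.* Fix $S$ and choose a uniform tag. Let $Z_S\subseteq Z$ be the span of the formal vectors of $S$. Call a player *heavy* if $\mu n_p>t/2$. By Markov's inequality, heavy players have density
$$\beta\le2\mu R/t=64\mu/\rho^2.$$
We bound the probabilities of six events. All $o(1)$ terms are uniform in $S$.

**(E1) In some test, the two answer sets of one pair intersect.** Apply Lemma 3(2) with $J=(\log M)^2$ to each of the $2m$ pairs. Since $R=O(\log M)$, the probability is $o(1)$.

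**(E2) Some query whose player is not heavy has more than $t$ active answers.** Given such a query $q$, the variable $|\operatorname{Ans}(q)\cap W|$ has mean at most $t/2$. By pairwise independence, its variance is also at most $t/2$. Chebyshev's inequality and a union bound give probability at most $8m/t=o(1)$.

**(E3) In some test, both pairs contain a heavy player.** There are four ways to pick one query from each pair. By Lemma 3(1), the probability is at most
$$4m\Big(\beta^2+\frac\beta d\Big)\le4\rho\Big(\frac{2^{12}\mu}{\rho^4}+\frac{64}{\rho^2d}\Big)=\frac\rho{16}.$$

**(E4) Some pair has at most $2t$ distinct active answers $b$ in total, but the corresponding family $(\alpha^b)_b$ is linearly dependent over $\mathbb F_2$.** The element $\alpha$ is independent of the tests. Apply Lemma 4 to the subspace of $\mathbb F_2^{|\Gamma|}$ spanned by the unit vectors of these answers. The probability is at most $2m|\Gamma|2^{-t}=o(1)$.

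**(E5) $\dim Z_S>\ell$.** Let $W_j$ be the window of test $j$, and put
$$\Lambda_j=\min\Big\{8t,\ \sum_{q\text{ in test }j}|\operatorname{Ans}(q)\cap W_j|\Big\}.$$
The formal vectors from test $j$ lie in a space of dimension $6t+2\le8t$. Each query contributes at most one nonzero vector per active answer. Hence $\dim Z_S\le\Lambda:=\sum_j\Lambda_j$.

The $\Lambda_j$ are independent, and $\mathbb E\Lambda\le4m\mu R=\ell/2$. Since $0\le\Lambda_j\le8t$, we have $\operatorname{Var}\Lambda\le8t\,\mathbb E\Lambda\le4t\ell$. Chebyshev's inequality bounds the probability by $16t/\ell=\rho/16$.

**(E6) $\dim Z_S\le\ell$, but $\phi_{\alpha'}$ is not injective on $Z_S+\mathbb F_2y$.** This subspace does not depend on $\alpha'$. By Lemma 4, the probability is at most $(\dim Z)\,2^{1-\ell}=o(1)$.

The six events have total probability at most $\rho/8+o(1)<\rho/4$. Suppose none of them occurs. We show that $S$ does not open the tag.

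We construct a linear functional $\chi$ on $Z$ with $\chi(y)=1$ that vanishes on $Z_S$. Consider test $j$. Since (E3) fails, one of its pairs has no heavy player. Since (E1), (E2) and (E4) fail, the active answer sets of this pair are disjoint, and the elements $\alpha^b$ for all these answers are linearly independent. We may therefore prescribe $\chi$ freely on their copies.

- If this is the first pair, set $\chi(\sigma_j)=1$ and $\chi=0$ on $K'_j$. Define $\chi$ on $K_j$ so that $\chi(w_{j,b})$ is $0$ for the active answers of query 1 and $1$ for those of query 2.
- If this is the second pair, set $\chi(\sigma_j)=0$ and $\chi=0$ on $K_j$. Define $\chi$ on $K'_j$ so that $\chi(w'_{j,b})$ is $0$ for the active answers of query 3 and $1$ for those of query 4.

In both cases $\chi$ vanishes on every formal vector that $S$ receives from test $j$. Different tests use different summands of $Z$, apart from $y$, so these choices are compatible. Hence $y\notin Z_S$. Since (E5) and (E6) fail, $\phi_{\alpha'}(y)\notin\phi_{\alpha'}(Z_S)$, and the tag is not opened. ∎

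### H.5 The Gap

Set $\delta=1-\frac12\operatorname{op}(F)+\frac\rho4$, which is computable by Gaussian elimination. If $\delta>1$, then $\operatorname{op}(F)<\rho/2$, and Lemma 5 shows that the value is not $1$. Otherwise, run the supposed approximation algorithm with threshold $\delta$.

If the value is $1$, Lemmas 2 and 5 give $\mathrm{OPT}\le k+|I|\le2k$, because $|I|=O(\log M)$ and $k\ge M$. By (2) and $\gamma>\rho/16$,
$$\frac{\log N}{1280\gamma}\le\frac{5\ell}{80\rho}=\frac R2.$$
The algorithm thus returns at most $Rk$ features, with value at least $\delta-\gamma$.

If the value is at most $(\log M)^{-5}$, no such set exists. Indeed, for $|S|\le Rk$, monotonicity and Lemmas 2 and 6 give
$$v_{\rm suff}(S)\le v_{\rm suff}\big(I\cup(S\cap F)\big)<\delta-\rho/8\le\delta-\gamma.$$
Checking the size and value of the output distinguishes the two cases of Fact 1. ∎

## I Proof of Theorem 5

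**Fact 2** (Dinur et al., 2011; see Dinur et al., 2015, Theorem 1.5 and the discussion preceding it). *For every $\eta\in(0,1)$ there are integers $q,b$ with the following property. Let $\theta=\theta(M)$ be efficiently computable, with $2^{-(\log M)^{1-\eta}}\le\theta\le1/2$. Then SAT instances of length $M$ reduce in polynomial time to systems of constraints, each on at most $q$ variables, over an alphabet of size at most $\theta^{-b}$. Satisfiable instances give satisfiable systems. For unsatisfiable instances, every assignment satisfies at most a $\theta$ fraction of the constraints.*

Both parts of the theorem use one construction, with the following parameters. Here $e_1,\dots,e_Q$ are the unit vectors of $\mathbb F_2^Q$.

| | $Q$ | $\mathcal R\subseteq\mathbb F_2^Q$ | $\Xi\subseteq\mathbb F_2^Q$ | $\delta$ |
|---|---|---|---|---|
| Part 1 (with $\eta=1/2$) | $\lceil\log M\rceil$ | $\mathbb F_2^Q$ | $\mathbb F_2^Q$ | $1/2$ |
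| Part 2 | $2^{\lfloor(\log M)^{1-\eta}\rfloor-2}$ | $\{0,e_1,\dots,e_Q\}$ | $\{(1,\dots,1)\}$ | $1/(Q+1)$ |

Assume $M$ is large and apply Fact 2 with $\theta=Q^{-1/(bq)}$. Each constraint then has at most $Q$ satisfying assignments. We may assume it has at least one, since otherwise the formula is unsatisfiable, and that it involves at least one variable. List the satisfying assignments of a constraint $\varphi$, with repetitions, as $a^{\varphi,1},\dots,a^{\varphi,Q}$.

By repeating all constraints equally often, assume that their number $J$ is at least $M$. Let $\deg(u)$ be the number of constraints containing variable $u$, and put
$$K=|\Xi|\sum_u\deg(u),\qquad R=\frac{(16\theta)^{-1/q}}{32q}=Q^{\Omega(1)}.$$

**The dataset.** There is an entry $(\varphi,r)$ for each constraint $\varphi$ and each $r\in\mathcal R$. Its label is the parity of $r$. Each bit of the binary index of $\varphi$ is copied into $\lfloor RK\rfloor+1$ features.

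For each variable $u$ and symbol $a$, there is also a *bundle* $(u,a)$. For every $\xi\in\Xi$, it contains $\deg(u)$ copies of the feature with value
$$\sum_{j:\ a^{\varphi,j}_u=a}\xi_jr_j\pmod2.$$
This value is taken to be $0$ if $u$ does not occur in $\varphi$. The construction has polynomial size, and satisfies:

> $(*)$ If $(\varphi,r)$ and $(\varphi,r')$ have different labels, there is an index $j$ such that, for every variable $u$ of $\varphi$, the two entries differ on at least half of the bundle $(u,a^{\varphi,j}_u)$.

In Part 1, take any $j$ with $r_j\ne r'_j$. The difference on each such bundle is then a nonzero linear function of $\xi$. In Part 2, $\{r,r'\}=\{0,e_j\}$ for some $j$, and the entries differ on the whole bundle. In particular, the features determine the label, and Lemma 1 supplies the model. In both parts, releasing all bundles gives value at least $\delta$, so the instance is feasible.

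**Completeness.** Let $\lambda$ satisfy all constraints, and let $S$ be the union of the bundles $(u,\lambda(u))$. Then $|S|=K$. For each $\varphi$, choose $j$ such that $a^{\varphi,j}$ agrees with $\lambda$. Changing $r_j$ affects only features in $S$.

In Part 1, every $\bar S$-cell is therefore balanced, and $v_{\rm con}(S)=1/2$. In Part 2, the cell $B$ of $(\varphi,0)$ contains some number $h\ge1$ of entries labeled $1$. Thus $a_B=2h/(h+1)\ge1$, and $v_{\rm con}(S)\ge1/(Q+1)$. In both cases $\mathrm{OPT}\le K$.

**Soundness.** Suppose the formula is unsatisfiable and $|S|\le RK$. A copy of every index bit lies outside $S$, so each $\bar S$-cell belongs to a single constraint. Call a constraint *mixed* if one of its cells contains both labels.

Let $L_u$ be the set of symbols $a$ such that $S$ contains at least half of the bundle $(u,a)$. By $(*)$, each mixed constraint has a satisfying assignment drawn from the lists $L_u$. Moreover,
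$$\sum_\varphi\sum_{u\in\varphi}|L_u|=\sum_u\deg(u)|L_u|\le\frac{2RK}{|\Xi|}\le2RqJ.$$
So at most $1/16$ of the constraints involve a list longer than $32Rq$.

Assign each variable a uniform symbol from its list, or any symbol if the list is empty. Each remaining mixed constraint is satisfied with probability at least $(32Rq)^{-q}$. These constraints therefore form a fraction at most $\theta(32Rq)^q=1/16$. In total, at most $1/8$ of the constraints are mixed.

**Part 1.** With two classes, the disagreement probability in a cell is at most $1/2$. Hence $v_{\rm con}(S)\le1/16<\delta-1/4$. Since $\log N=\Theta(Q)$, we have $R\ge(\log N)^c$ for some $c>0$.

**Part 2.** A mixed constraint has exactly one cell $B$ with both labels, and $a_B<2$. Hence $v_{\rm con}(S)\le1/(4(Q+1))$. Since $N\ge M$,
$$\gamma\le\frac1{4Q}<\frac3{4(Q+1)},$$
and so $v_{\rm con}(S)<\delta-\gamma$. Since $\log N=\Theta(\log M)$, we have $R\ge\gamma^{-c}$ for some $c>0$ depending on $\eta$.

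In either part, an $(R,\gamma)$-approximation with the stated slack would decide SAT. The final assertion follows from Part 2 with a smaller rational value of $\eta$. ∎

## J Proof of Proposition 3

The *density* of a graph on $\kappa$ vertices is its number of edges divided by $\binom\kappa2$.

**Fact 3** (Manurangsi, 2026, Theorem 1). *Assume Almost-ETH and fix $\eta'\in(0,1)$. Given a graph on $\nu$ vertices and an integer $\kappa\le\nu$, no polynomial-time algorithm distinguishes the case in which the graph has a $\kappa$-clique from the case in which every subgraph on $\kappa$ vertices has density at most $2^{-(\log\nu)^{1-\eta'}}$.*

Take $\eta'=\eta/2$. We may assume that $\kappa\ge2$ and that the edge set $E$ has at least $\binom\kappa2$ elements.

Build a linear system whose tags are the edges and whose features are the vertices. For each edge, the target is $(1,1)$, the two endpoints get $(1,0)$ and $(0,1)$, and all other vertices get $0$. A vertex set opens exactly the edges that it spans. Apply Lemma 2, so that $N=4|E|\le2\nu^2$, and set
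$$\delta=\frac12+\frac{\binom\kappa2}{2|E|}.$$

If there is a $\kappa$-clique, then $\mathrm{OPT}\le\kappa+\lceil\log|E|\rceil\le3\kappa\log\nu$. Let $A=2^{(\log N)^{1-\eta}}$. By monotonicity and Lemma 2, the output of an $(A,0)$-approximation contains $h\le3A\kappa\log\nu$ vertices that span at least $\binom\kappa2$ edges. In particular, $h\ge\kappa$.

Conversely, given any such vertex set, a uniform subset of size $\kappa$ has expected density at least
$$\frac{\binom\kappa2}{\binom h2}\ge\frac{\kappa^2}{2h^2}\ge\frac1{18A^2\log^2\nu}>2^{-(\log\nu)^{1-\eta/2}}$$
for large $\nu$. No such set exists in the second case of Fact 3, so checking the output distinguishes the two cases. ∎
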